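# A Demyanov-Type Ascent Algorithm for Lagrangian Duals with Exact Termination and an Optimal Dimension-Free Iteration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ascent algorithm of Lawphongpanich and Hearn alternates an exact line search with a linear direction finding problem built from all ε-optimal solutions of the Lagrangian subproblem. We add linearization errors to that problem and break ties lexicographically. For continuous data on any compact primal set, any polytope of $m$ multipliers and any $\varepsilon>0$, the algorithm then stops at an exact optimum after $O(s\rho\log\rho)$ iterations. Here $\rho\ge2$ is such that no cut varies by more than $\rho\varepsilon$ over the polytope, and $s\le m+1$ is at most the number of cuts needed to determine the optimum. When $s\ge2$ and $m$ may be a sufficiently large polynomial in $s$ and $\rho$, no randomized algorithm using the same information improves this bound by more than a constant factor.

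## 1. INTRODUCTION

Lawphongpanich and Hearn (1987) turned generalized linear programming (GLP) into an ascent method for the Lagrangian dual function $L$. Following Demyanov (see Demyanov and Malozemov, 1974), they compute a direction from the set $X_\varepsilon(u)$ of all ε-optimal solutions of the subproblem at the current multiplier $u$. An exact line search follows. Their main result, Theorem 4.7, asserts that an infinite sequence of iterates converges to a dual optimal solution. It requires a finite primal set $X$ and a value of $\varepsilon$ tuned to the unknown limit point, and it gives no rate. As Section 3 shows, their algorithm can also stop at a point that is not optimal.

In this paper, we add linearization errors to the direction finding problem and break its ties lexicographically. We prove that, for every $\varepsilon>0$ and every compact $X$, the algorithm stops at an exact optimal solution within

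$$2s\Big\lceil\Big(1+\frac W\varepsilon\Big)\ln\Big(8+\frac{8H}{\varepsilon}\Big)\Big\rceil+2$$

iterations. The $m$ multipliers range over a polytope, which a Slater point supplies. On this polytope, $H$ is the largest variation of a single cut and $W\le H$ is the variation of $L$. The integer $s\le m+1$ is at most the number of cuts needed to determine the optimum. The bound involves neither $|X|$, nor the encoding length of the data, nor a growth constant, and no old cuts need be kept.

We also prove two lower bounds, with the multipliers in a cube. In sufficiently high dimension, the dependence on $s$ and $H/\varepsilon$ is optimal among all randomized algorithms that use line searches and the sets $X_\varepsilon(u)$. For the algorithm itself, the bound with $s=m+1$ is attained up to a constant factor when $m$ is large and $W/\varepsilon,\,H/W\ge4$, even if all old cuts are kept.

Earlier guarantees are of three kinds. First, the Boxstep method (Marsten, Hogan and Blankenship, 1975) and proximal bundle methods (Kiwiel, 1991) terminate finitely on polyhedral problems. The recent linear rates of Lin and Zhang (2026) for bundle methods depend on the number of pieces and on a growth constant.

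Second, Dadush, Végh and Zambelli (2026) solve a linear program exactly with $O(m^2\log(m/\delta))$ separation calls, where $\delta$ is a condition number of its constraints. Their oracle is weaker than ours, and they show that it admits no deterministic bound in terms of $m$ alone.

Third, and closest to our setting, $X_\varepsilon(u)$ determines $L$ on a Euclidean ball of radius $r=\varepsilon/(2\max_x\|g(x)-b\|)$, so ball optimization methods apply. The accelerated method of Carmon et al. (2020) gives approximate solutions. The ball-proximal method is exact after $\lceil(D/r)^2\rceil$ steps, where $D$ is the diameter of the polytope (Gruntkowska et al., 2025). Richtárik and Li (2026) show that this quadratic order is sharp for that method. They also prove a bound $O_m(1+D/r)$ whose constant comes from length estimates for self-contracted curves, and the known estimates are at least exponential in $m$. Since $H/\varepsilon\le D/(2r)$, our bound is nearly linear in $D/r$ with a factor of at most $m+1$. It is also affine invariant and uses only linear constraints.

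Several ingredients are borrowed. Linearization errors are standard in the linearization method (Pshenichnyi and Danilin, 1978) and in bundle methods. The linear decrease of the objective gap is the usual segment argument (see Carmon et al., 2020, Appendix A). The idea of settling one variable for good in each period of geometric convergence goes back to Tardos (1986). Its form here is inspired by Ye (2011), Kitahara and Mizuno (2013) and Scherrer (2016). In those three papers each period eliminates a nonoptimal variable, so the bounds grow with the total number of variables. Here each period captures a column of an optimal basis, which is why $|X|$ disappears. The first lower bound uses the hidden-direction technique of Nemirovski and Yudin (1983), in the randomized form of Woodworth and Srebro (2016). Carmon et al. (2020) and Adil et al. (2024) give related lower bounds for ball oracles.

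Section 2 states the primal and dual problems, and Section 3 the direction finding problems. Section 4 contains the algorithm and the main theorem. Section 5 gives the lower bounds.

## 2. PRELIMINARIES

Let $X$ be a nonempty compact set, let $f:X\to\mathbb R$ and $g:X\to\mathbb R^m$ be continuous, and let $b\in\mathbb R^m$. The primal problem is

$$\text{P1:}\qquad\min\{f(x):\ g(x)\le b,\ x\in X\}.$$

We call $x\in X$ a *column* and the affine function $\ell_x(u)=f(x)+u[g(x)-b]$ its *cut*. Define

$$L(u)=\min_{x\in X}\ell_x(u),\qquad X_\varepsilon(u)=\{x\in X:\ \ell_x(u)\le L(u)+\varepsilon\}.$$

For a nonempty polytope $U\subset\mathbb R^m_+$, the dual problem is

$$\text{D1:}\qquad L^*=\max\{L(u):\ u\in U\}.$$

This covers the dual over the whole orthant treated by Lawphongpanich and Hearn. They assume a column $x_0$ with $g(x_0)<b$. For any starting point $u_1\ge0$, the set

$$U=\{v\ge0:\ \ell_{x_0}(v)\ge L(u_1)\}\tag{2.1}$$

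is then a polytope containing every $v\ge0$ with $L(v)\ge L(u_1)$. Note also that every finite family of affine functions is the family of cuts of some problem (P1).

The analysis uses the quantities

$$W=L^*-\min_{u\in U}L(u),\qquad H=\max_{x\in X}\ \max_{u,v\in U}\ (u-v)[g(x)-b].$$

Evaluating a cut that is active at a minimizer of $L$ shows that $W\le H$.

Write $v\succ u$ if $v$ is lexicographically greater than $u$, and let $u^*$ be the lexicographically greatest solution of (D1). A nonempty finite set $B\subset X$ is a *basis* if $\min_{x\in B}\ell_x$ has maximum $L^*$ on $U$ and $u^*$ is its lexicographically greatest maximizer. Let $s$ be the smaller of $m+1$ and the least size of a basis. If there is no basis, $s=m+1$. The algorithm does not need to know $W$, $H$ or $s$.

**Lemma 2.1.**

(i) Some convex combination $\varphi$ of at most $s$ cuts satisfies $\varphi\le L^*$ on $U$.

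(ii) If $Q\subset U$ is a nonempty polytope and $v\succ u^*$ for all $v\in Q$, then some convex combination $\varphi$ of at most $s$ cuts satisfies $\varphi<L^*$ on $Q$.

*Proof.* Let $Y$ be a basis of size $s$ if there is one. Otherwise $s=m+1$, and we let $Y=X$. Put $L_Y=\min_{x\in Y}\ell_x$, and take $Q=U$ in case (i). Then $\max_QL_Y=L^*$ in case (i) and $\max_QL_Y<L^*$ in case (ii).

The convex combinations of the cuts of $Y$ form a compact convex set of affine functions. By the minimax theorem, one of them, $\varphi$, satisfies $\max_Q\varphi=\max_QL_Y$. Keep the slope of $\varphi$ fixed and minimize its constant term over the weights of the finitely many cuts it uses. This linear program has $m+1$ equality constraints, so a basic optimal solution uses at most $\min\{m+1,|Y|\}\le s$ cuts. ∎

## 3. THE DIRECTION FINDING PROBLEMS

At $u_k\in U$, the direction finding problem of Lawphongpanich and Hearn is

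$$\begin{aligned}\text{DF1:}\qquad\max\ &w\\ \text{s.t. }&w\le[g(x)-b](v-u_k),&&x\in X_\varepsilon(u_k),\\&L(u_k)\le\ell_x(v),&&x\in M_k,\\&v\in U.\end{aligned}$$

Here $U$ is given by (2.1), and $M_k$ consists of $x_0$ and some columns met earlier. Their algorithm stops when the optimal value is zero.

This test is not exact, contrary to their Theorem 4.1. Let $L(u)=\min\{u,2-u\}$, $0<\varepsilon\le2$ and $u_1=1-\varepsilon/2$. Both columns are ε-optimal at $u_1$, so (DF1) has value zero. However, the only optimal solution is $u=1$.

We therefore add the linearization error $\ell_x(u_k)-L(u_k)$ to the right side of each constraint in the first group. After shifting $w$ by $L(u_k)$, and allowing further cuts, we obtain

$$\begin{aligned}\text{DF2:}\qquad\max\ &w\\ \text{s.t. }&w\le\ell_x(v),&&x\in X_\varepsilon(u_k)\cup C_k,\\&L(u_k)\le\ell_x(v),&&x\in M_k,\\&v\in U.\end{aligned}$$

The sets $C_k,M_k\subset X$ are arbitrary and may be empty. Problem (DF2) is a linear program if finitely many columns occur in it, and a semi-infinite linear program otherwise. The pair $(L^*,u^*)$ is feasible, and the set of optimal solutions is nonempty and compact.

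Let $(w_k,v_k)$ be an optimal solution, and put

$$\Delta_k=L^*-L(u_k),\qquad u_k(t)=u_k+t(v_k-u_k),\qquad\tau=\frac{\varepsilon}{W+\varepsilon}.$$

Since $(L^*,u^*)$ is feasible,

$$\ell_x(v_k)\ge w_k\ge L^*\qquad\text{for }x\in X_\varepsilon(u_k).\tag{3.1}$$

Every cut is at least $L^*-W$ at $v_k$. Hence, for $0\le t\le1$,

$$\ell_x(u_k(t))\ge L^*-(1-t)\Delta_k+t(w_k-L^*)\qquad\text{for }x\in X_\varepsilon(u_k),\tag{3.2}$$

$$\ell_x(u_k(t))\ge L^*-(1-t)\Delta_k+\varepsilon-t(W+\varepsilon)\qquad\text{for }x\notin X_\varepsilon(u_k).\tag{3.3}$$

**Theorem 3.1.** The point $u_k$ solves (D1) if and only if $w_k=L(u_k)$.

*Proof.* If $w_k=L(u_k)$, then $u_k$ is optimal by (3.1). Conversely, suppose that $\Delta_k=0$ and $w_k>L^*$. Then (3.2) and (3.3) give $L(u_k(\tau/2))>L^*$, which is impossible. ∎

## 4. AN ASCENT ALGORITHM AND ITS FINITE TERMINATION

**The Ascent Algorithm**

*Step 0.* Choose $\varepsilon>0$ and $u_1\in U$. Compute $X_\varepsilon(u_1)$ and set $k=1$.

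*Step 1 (Direction finding).* Choose $C_k$ and $M_k$. Among the optimal solutions of (DF2), let $(w_k,v_k)$ be the one with lexicographically greatest $v_k$. If $w_k=L(u_k)$, stop.

*Step 2 (Line search).* Let $t_k$ be any maximizer of $L(u_k(t))$ on $[0,1]$, and set $u_{k+1}=u_k(t_k)$.

*Step 3 (Subproblem).* Compute $X_\varepsilon(u_{k+1})$, increase $k$ by one and return to Step 1.

The analysis is organized in periods of

$$N=\big\lceil\tau^{-1}\ln(8+8H/\varepsilon)\big\rceil$$

iterations. The first lemma shows that the gap decreases geometrically and that the steps are long on average.

**Lemma 4.1.** Suppose that the algorithm reaches iteration $q$, and let $p\le q$. Then

$$\Delta_q\le(1-\tau)^{q-p}\Delta_p.\tag{4.1}$$

If $\Delta_q>0$, then also

$$\prod_{k=p}^{q-1}(1-t_k)\le e^{1-\tau(q-p)}.\tag{4.2}$$

*Proof.* Setting $t=\tau$ in (3.2) and (3.3) gives $L(u_k(\tau))\ge L^*-(1-\tau)\Delta_k$. This proves (4.1).

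Now let $\Delta_q>0$ and $p\le k<q$, so that $L(u_{k+1})<L^*$. We claim that

$$t_k\ge\tau-\frac{\Delta_k-\Delta_{k+1}}{W+\varepsilon}.\tag{4.3}$$

This is clear if $t_k=1$. Otherwise take $t\in(t_k,1]$ and a column $x$ with $\ell_x(u_k(t))=L(u_k(t))$. Then

$$\ell_x(u_k(t))\le L(u_{k+1})\le\ell_x(u_{k+1}).$$

Thus $\ell_x$ is nonincreasing along the segment, and $\ell_x(v_k)\le L(u_{k+1})<L^*$. By (3.1), $x\notin X_\varepsilon(u_k)$. Inequality (3.3) now gives

$$L^*-\Delta_{k+1}\ge\ell_x(u_k(t))\ge L^*-\Delta_k+\varepsilon-t(W+\varepsilon).$$

Letting $t$ decrease to $t_k$ proves (4.3).

Summing (4.3) and using $\Delta_p\le W$ yields $\sum_{k=p}^{q-1}t_k\ge\tau(q-p)-1$. Since $1-t_k\le e^{-t_k}$, (4.2) follows. ∎

The next lemma is the main step. It shows that the columns of a certificate become ε-optimal, and stay so, at a rate that does not depend on their weights.

**Lemma 4.2.** Suppose that the algorithm reaches iteration $q$ and $\Delta_q>0$. Let $p\le q$, and let $\varphi$ be a convex combination of the cuts of $r$ columns, with positive weights, such that

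$$\varphi(v_k)\le L^*\qquad\text{for }p\le k\le q.$$

Then all $r$ columns belong to $X_\varepsilon(u_k)$ whenever $p+rN\le k\le q$.

*Proof.* Call a subset $S$ of these columns *settled* if $S\subset X_\varepsilon(u_k)$ whenever $p+|S|N\le k\le q$. The empty set is settled. It suffices to show that a settled proper subset $S$ can be enlarged. Put $p'=p+|S|N$. If $p'>q$, every superset of $S$ is settled, so assume that $p'\le q$.

List the columns outside $S$ as $x_1,x_2,\dots$ in order of nonincreasing weight. Rescale their weights to $\lambda_1\ge\lambda_2\ge\cdots$ with sum one, and put $\psi=\sum_i\lambda_i\ell_{x_i}$.

For $p'\le k\le q$, every cut from $S$ is at least $L^*$ at $v_k$, by (3.1). Since $\varphi(v_k)\le L^*$, it follows that $\psi(v_k)\le L^*$. Consequently,

$$\psi(u_{p'})-L^*\le\psi(u_{p'})-\psi(v_{p'})\le H,$$

and, for $p'\le k<q$,

$$\psi(u_{k+1})-L^*\le(1-t_k)\big(\psi(u_k)-L^*\big).$$

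Combining these inequalities with Lemma 4.1 and $\Delta_{p'}\le W\le H$, we obtain, for $p'\le k\le q$,

$$\sum_i\lambda_i\big[\ell_{x_i}(u_k)-L(u_k)\big]=\psi(u_k)-L^*+\Delta_k\le(e+1)He^{-\tau(k-p')}.\tag{4.4}$$

Every term on the left is nonnegative.

Some index $j$ satisfies $\lambda_j\ge2^{-j}$, since otherwise the weights would sum to less than one. For $i\le j$ and $p'+jN\le k\le q$, inequality (4.4) gives

$$\ell_{x_i}(u_k)-L(u_k)\le4H\big(2e^{-\tau N}\big)^j\le\frac{4H}{(4+4H/\varepsilon)^j}\le\varepsilon.$$

Hence $S\cup\{x_1,\dots,x_j\}$ is settled. ∎

**Theorem 4.3.** Let $X$ be compact, $f$ and $g$ continuous, and $U$ a polytope, as in Section 2. For every $\varepsilon>0$, every $u_1\in U$ and every choice of the sets $C_k$ and $M_k$:

(i) $\Delta_k\le\big(W/(W+\varepsilon)\big)^{k-1}\Delta_1$ in every iteration $k$;

(ii) $w_k=L^*$ in every iteration $k>sN$;

(iii) the algorithm stops at an exact optimal solution of (D1) no later than iteration $2sN+2\le2(m+1)N+2$.

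Parts (i) and (ii) hold for arbitrary tie-breaking in Step 1.

*Proof.* Part (i) is (4.1).

For (ii), Theorem 3.1 covers the case $\Delta_k=0$. Otherwise apply Lemma 4.2, with $p=1$ and $q=k$, to the function $\varphi$ of Lemma 2.1(i). All its columns lie in $X_\varepsilon(u_k)$, so (3.1) gives $L^*\le w_k\le\varphi(v_k)\le L^*$. Neither argument uses the tie-breaking rule.

For (iii), put $p=sN+1$ and $q=2sN+1$. Suppose that the algorithm has not stopped by the end of iteration $q+1$. Then $\Delta_{q+1}>0$ by Theorem 3.1.

Let $p\le k\le q$. By (ii), $(L^*,u^*)$ is an optimal solution of (DF2) in iteration $k$. The tie-breaking rule therefore gives $v_k=u^*$ or $v_k\succ u^*$. The first alternative is excluded, because the line search would then give $\Delta_{k+1}=0$.

The set $\{v:v\succ u^*\}$ is convex, so Lemma 2.1(ii) applies to $Q=\operatorname{conv}\{v_p,\dots,v_q\}$. It gives a convex combination $\varphi$ of at most $s$ cuts with

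$$\varphi(v_k)<L^*\qquad\text{for }p\le k\le q.$$

Since $q=p+sN$, Lemma 4.2 places all its columns in $X_\varepsilon(u_q)$. Then (3.1) gives $\varphi(v_q)\ge L^*$, a contradiction. The final point is optimal by Theorem 3.1. ∎

The tolerance may even tend to zero, which keeps the direction finding problems smaller.

**Corollary 4.4.** If iteration $k$ uses the tolerance $\varepsilon_k=\varepsilon_1k^{-a}$, where $\varepsilon_1>0$ and $0<a<1$, the algorithm still stops at an exact optimal solution after finitely many iterations.

*Proof.* Iterations $k,\dots,2k$ form a run with the fixed tolerance $\varepsilon_{2k}$, if the additional columns are regarded as members of the sets $C_j$. For that tolerance, $2sN+2=O(k^a\log k)$, which is less than $k$ when $k$ is large. ∎

## 5. LOWER BOUNDS

We first compare the algorithm with all others that use the same information. A *query* is a line segment in $U$, possibly a single point. The *answer* lists every cut that is ε-optimal at some point of the segment. One query suffices to carry out Steps 2 and 3. Thus, if $H\le\rho\varepsilon$ with $\rho\ge2$, Theorem 4.3 solves (D1) with $O(s\rho\log\rho)$ queries.

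**Theorem 5.1.** Let $s\ge2$ be an integer, let $\rho\ge72$, and put $\varepsilon=8/\rho$. There are a dimension $m$, bounded by a polynomial in $s$ and $\rho$, and a finite family of problems (D1) on $U=[0,1]^m$ with the following properties.

(i) Each problem has finite $X$, $H\le\rho\varepsilon$, a unique optimal solution and a basis of $s$ columns.

(ii) For every randomized algorithm that makes at most

$$(s-1)\,\frac{\rho}{24}\ln\frac{\rho}{24}$$

queries, there is a problem in the family on which it returns the optimal solution with probability at most $1/10$.

*Proof.* Put $r=s-1$, $\xi=\varepsilon/2$, $\kappa=3\varepsilon\le1/3$ and $\omega_j=\kappa(1+\kappa)^{j-1}$. Let $n$ be the largest integer with $\omega_n\le1$. Then

$$n>\frac{\ln(1/\kappa)}{\ln(1+\kappa)}\ge\frac{\rho}{24}\ln\frac{\rho}{24}.$$

Let $T=r(n+1)$, $d=\lceil2\xi^{-2}\ln(40T^2)\rceil$ and $m=Td$. Split the multipliers into $T$ blocks of size $d$. Label the blocks $(i,j)$, with $1\le i\le r$ and $0\le j\le n$, and order them lexicographically. We call $i$ the *stage*.

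*The problems.* There is one problem for each $\sigma\in\{0,1\}^m$. Let $y_{ij}(u)$ be $2/d$ times the $\ell_1$-distance between $u$ and $\sigma$ on block $(i,j)$. On the cube, this function is affine and takes values in $[0,2]$. Let $\bar y$ be the mean of all the $y_{ij}$. Define

$$a_{i0}=0,\qquad e_{ij}=y_{ij}-a_{i,j-1},\qquad a_{ij}=a_{i,j-1}+\omega_je_{ij}\qquad(1\le j\le n).$$

Since $0<\omega_j\le1$, each $a_{ij}$ takes values in $[0,2]$. The cuts are

$$c_0=-\xi y_{10},\qquad c_i=2y_{i0}-\xi y_{i+1,0}\quad(1\le i<r),\qquad c_r=2y_{r0}-\xi\bar y,$$

$$h_{ij}=2y_{i0}-e_{ij}\qquad(1\le i\le r,\ 1\le j\le n).$$

All cuts take values in $[-2,6]$, so $H\le8=\rho\varepsilon$. They all vanish at $\sigma$, and $L\le c_0\le0$, so $L^*=0$. The inequalities $c_0,\dots,c_r\ge0$ force, in turn, $y_{10}=0,\dots,y_{r0}=0$ and $\bar y=0$. Hence $\sigma$ is the unique optimal solution and $c_0,\dots,c_r$ form a basis. This proves (i).

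*Claim.* Suppose that $u\in U$ and that $|y(u)-1|\le\xi$ for the function $y$ of block $(i,k)$ and of every later block. Then every cut that is ε-optimal at $u$ depends only on the blocks up to $(i,k)$.

The cut $c_0$, the cuts of stages before $i$, and the cuts $h_{ij}$ with $j\le k$ depend only on those blocks. We show that no other cut is ε-optimal.

Consider a stage $i'>i$, or the stage $i'=i$ if $k=0$. Its cuts satisfy

$$h_{i'j}\ge1-3\xi>\varepsilon,\qquad c_{i'}\ge2-4\xi>\varepsilon.$$

Since $L\le0$, they are not ε-optimal.

It remains to consider $c_i$ and the cuts $h_{ij}$ with $j>k$, when $k\ge1$. Drop the index $i$ from $y,a,e,h$, and put $\delta=\max_{1\le l\le k}e_l$. Then $L(u)\le2y_0-\delta$. Moreover,

$$1-\xi\le y_k=e_k+\sum_{l<k}\omega_le_l\le\delta\Big(1+\sum_{l<k}\omega_l\Big)=\frac{\delta\omega_k}{\kappa}.$$

Therefore

$$\delta\ge\omega_k\delta\ge\kappa(1-\xi)>2\varepsilon.\tag{5.1}$$

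It follows that $c_i-L(u)\ge\delta-2\xi>\varepsilon$.

Next put $\gamma_l=1-\xi-a_l$. Then $\gamma_{k-1}\le e_k\le\delta$. For $l\ge k$ we have $y_l\ge1-\xi$, and so $\gamma_l\le(1-\omega_l)\gamma_{l-1}$. Thus $\gamma_l\le(1-\omega_k)\delta$ for all $l\ge k$. For $j>k$, this gives

$$e_j\le\gamma_{j-1}+2\xi\le(1-\omega_k)\delta+\varepsilon.$$

By (5.1), $h_j-L(u)\ge\delta-e_j\ge\omega_k\delta-\varepsilon>\varepsilon$. The claim is proved.

*The algorithm.* Fix the random choices of the algorithm and draw $\sigma$ uniformly. Regard the output as one more query, so that there are at most $T$ queries. Consider a modified run in which query number $J$ is answered for the problem consisting only of the cuts that depend on the first $J$ blocks alone. In this run, query $J$ is determined by the first $J-1$ blocks of $\sigma$.

Take an endpoint of query $J$ and a block numbered $J$ or later. Given the first $J-1$ blocks, the corresponding value $y$ is a sum of $d$ independent terms in $[0,2/d]$ and has mean one. By Hoeffding's inequality,

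$$\Pr\big(|y-1|>\xi\big)\le2e^{-d\xi^2/2}\le\frac1{20T^2}.$$

There are at most $2T^2$ choices of query, endpoint and block. With probability at least $9/10$, all these values are within $\xi$ of one. Since the functions $y$ are affine, the same then holds along each queried segment.

On this event, the claim shows that every modified answer equals the true answer, so the two runs coincide. The output then has $y_{rn}\ge1-\xi$ and differs from $\sigma$. Averaging over the random choices of the algorithm, and selecting a worst $\sigma$, proves (ii). ∎

The dimension in Theorem 5.1 is much larger than $s$. The last theorem shows that, for the algorithm of Section 4, the bound in terms of $m$, $W$ and $H$ is sharp as well.

**Theorem 5.2.** Let $\varepsilon>0$, $W_0\ge4\varepsilon$ and $H_0\ge4W_0$. Put $R=(W_0/\varepsilon)\ln(H_0/\varepsilon)$, and let $m\ge R$. There is a problem (D1) with finite $X$, $U=[0,1]^m$, $W\le W_0$ and $H\le H_0$ on which the Ascent Algorithm, started at $(1,\dots,1)$, performs at least $mR/32$ line searches. This holds for every choice of $C_k$ and $M_k$ within $\bigcup_{j<k}X_\varepsilon(u_j)$.

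*Proof.* Put

$$\beta=2\varepsilon/W_0\le\tfrac12,\qquad n=\lceil R/8\rceil,\qquad p=\lfloor(m-n)/2\rfloor,\qquad K=\varepsilon(1-\beta)^{1/2-n}.$$

Since $m\ge R>11$, we have $p\ge m/4$. Since $-\ln(1-\beta)\le\min\{2\beta,\ln2\}$, we have $K\le\sqrt{2\varepsilon H_0}<H_0/2$.

*The problem.* Name the multipliers, in order, $y_1,\dots,y_n,z_1,\dots,z_{2p}$. If one multiplier is left over, it is unused and stays at one. Set $y_{n+1}=z_0=0$. For small $\eta>0$, define

$$F_l=z_l\quad(l\text{ even}),\qquad F_l=z_l+\eta\big(y_1+3(1-z_{l+1})\big)\quad(l\text{ odd}),$$

$$A_l=K(F_l-5\eta-\eta F_{l+1})\qquad(1\le l<2p),$$

$$E_{ij}=W_0(y_j+\beta-\eta y_{j+1}+z_{i-1}-z_{i+1})\qquad(i<2p\text{ odd},\ 1\le j\le n).$$

Call the functions $A_l$ and $E_{ij}$ *walls*. The cuts are $-\theta F_1$ and, for each wall $h$, $-\theta F_1+h$. The number $\theta>0$ is chosen small after $\eta$. As $\eta$ and $\theta$ tend to zero,

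$$W\le W_0(1-\beta)+o(1),\qquad H\le\max\{K,3W_0\}+o(1).$$

Hence $W\le W_0$ and $H\le H_0$. All walls are positive at the starting point.

*The iteration.* First let $C_k=M_k=\emptyset$, and suppose that all walls are nonnegative at $u_k$. Call a wall *visible* if $h(u_k)\le\varepsilon$. Problem (DF2) maximizes $-\theta F_1+\min\{0,\min_{h\text{ visible}}h\}$. For small $\theta$, this polyhedral penalty is exact for each of the finitely many possible sets of visible walls. Thus $v_k$ is the lexicographically greatest minimizer of $F_1$ on $U$ subject to $h\ge0$ for all visible $h$.

If $F_1(v_k)<F_1(u_k)$, then $L$ increases along the segment while all walls remain nonnegative. A wall that becomes negative has slope at most $h(v_k)<0$. Only finitely many such values $h(v_k)$ can occur, so for small $\theta$ the function $L$ decreases from that point on. Hence all walls are nonnegative at $u_{k+1}$, and

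$$t_k=\min\Big\{1,\ \min_{h\text{ not visible}}\frac{h(u_k)}{h(u_k)+\max\{0,-h(v_k)\}}\Big\}.\tag{5.2}$$

For odd $i<2p$ and $1\le j\le n+1$, let *state* $(i,j)$ be the point

$$z_l=\begin{cases}0,&l<i,\\(1-\beta)^{j-1},&l=i,\\1,&l>i,\end{cases}\qquad y_l=\begin{cases}1-\beta,&l<j,\\1,&l\ge j.\end{cases}$$

We show by induction that, as $\eta\to0$, the successive iterates tend to the states

$$(1,1),\dots,(1,n+1),\ (3,1),\dots,(3,n+1),\ \dots,\ (2p-1,n+1).$$

The starting point is state $(1,1)$. In state $(i,j)$, the limiting values of the walls are as follows.

- $A_l=0$ for $l<i$, and $A_l=K>\varepsilon$ for $l>i$.
- $A_i=\varepsilon(1-\beta)^{j-n-1/2}$, which exceeds $\varepsilon$ if $j\le n$ and is below $\varepsilon$ if $j=n+1$.
- $E_{il}=0$ for $l<j$, and $E_{il}=2\varepsilon$ for $l\ge j$.
- $E_{i'l}\ge W_0$ for $i'\ne i$.

For small $\eta$, the visible walls are therefore $A_l$ $(l<i)$, $E_{il}$ $(l<j)$ and, if $j=n+1$, also $A_i$.

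*Case $j\le n$.* Put $\mu=\sum_{l<j}\eta^{l-1}\in[0,2)$ and

$$P=z_i+\eta^jy_j+\eta(3-\mu)(1-z_{i+1})+\sum_{l<j}\eta^lE_{il}/W_0.$$

Up to additive constants, $F_i=P-\eta\mu z_{i-1}$. For $i>1$, again up to constants,

$$(1+\eta^2\mu)F_{i-1}=A_{i-1}/K+\eta P,\qquad F_1=\sum_{l<i-1}\eta^{l-1}A_l/K+\eta^{i-2}F_{i-1}.$$

Thus, for every $i$, $F_1$ is a constant plus a combination, with positive coefficients, of the visible walls and of $z_i$, $y_j$ and $1-z_{i+1}$.

Set all these functions equal to zero. The resulting system in $y_1,\dots,y_j,z_1,\dots,z_{i+1}$ is nonsingular at $\eta=0$. For small $\eta$ it has a unique solution, which tends to

$$y_l=1-\beta\ \ (l<j),\qquad y_j=0,\qquad z_l=0\ \ (l\le i),\qquad z_{i+1}=1.$$

This solution lies in the cube. Indeed, $F_i\ge0$ and the equations $A_l=0$ give $F_l\ge5\eta$, and hence $z_l\ge\eta$, for $l<i$. It therefore gives these coordinates of $v_k$, and the lexicographic rule sets the others to one. Since $z_i>0$ at $u_k$, we have $F_1(v_k)<F_1(u_k)$.

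The only wall with a negative limit at $v_k$ is $E_{ij}$, with limit $-W_0(1-\beta)$. By (5.2), $t_k\to\beta$, so $u_{k+1}$ tends to state $(i,j+1)$.

*Case $j=n+1$ and $i<2p-1$.* Up to a constant,

$$F_1=\sum_{l\le i}\eta^{l-1}A_l/K+\eta^iz_{i+1}.$$

Consider the point with all $y_l=1$, $z_{i+1}=0$, $z_l=1$ for $l>i+1$, and $A_l=0$ for $l\le i$. As in the first case, it lies in the cube. It tends to state $(i+2,1)$, and all walls $E_{i'l}$ are positive there. Since the coordinates $y_l$ come first, it is the lexicographically greatest minimizer $v_k$. Also $F_1(v_k)<F_1(u_k)$, because $z_{i+1}>0$ at $u_k$. No wall has a negative limit at $v_k$, so $t_k\to1$, and $u_{k+1}$ tends to state $(i+2,1)$.

This completes the induction. For sufficiently small $\eta$, the algorithm performs at least $pn\ge mR/32$ line searches.

*Retained columns.* A wall that was visible earlier but is not visible now has the form $E_{i'l}$ with $i'<i$. In both cases above, it is positive at $v_k$. Its cut therefore exceeds $w_k\ge L(u_k)$ at $v_k$. Placing it in $C_k$ or $M_k$ does not change $(w_k,v_k)$, and the run is the same. ∎

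In summary, the sets $X_\varepsilon(u)$ yield an exact dual solution in finitely many iterations for every $\varepsilon>0$. The choice of $\varepsilon$ only trades the size of the direction finding problems against their number. Our bounds count iterations and queries, not the work of computing $X_\varepsilon(u)$ or solving (DF2), which can be large. Theorem 5.1 establishes optimality only when the dimension may grow with $s$ and $\rho$, and we make no such claim for a small fixed number of multipliers.
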